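# Which Lagging Regularizers Never Destabilize Temporal Difference Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal Difference (TD) learning is often regularized by pulling the weights toward a periodically refreshed copy. Piché et al. (2023) argue that such a regularizer should never make a convergent TD iteration diverge, and they propose a convex penalty in function space for this reason. We determine which penalties can meet this requirement, among all quadratic penalties on the lag that are computed from one transition. For linear TD(0) with at least five features there are only two possibilities. The first is an isotropic penalty in weight space. The second is a single exceptional penalty, available only when the update period is even. In particular, no purely functional penalty qualifies, whatever its weight. For small step sizes the exceptional penalty is strongly convex, and it makes TD converge on every off-policy problem without moving the TD fixed point. It does so by reproducing a gradient TD update. We also prove that a sampled version converges almost surely.

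## 1 Introduction

TD learning (Sutton, 1988) regresses a value estimate on targets computed from that same estimate. With function approximation and off-policy data, this can diverge. A common remedy is to keep a lagging copy of the weights, as Target Networks (TN) do (Mnih et al., 2013).

Piché et al. (2023) write the TN update as TD(0) plus a term that is linear in the lag. That term need not be the gradient of a convex penalty, and it can cause divergence where TD(0) converges. They regard this as a failure of the least one should ask of a regularizer, and they replace the term by a convex Functional Regularization (FR). They prove that FR preserves convergence if its weight is small enough and its period long enough, with both thresholds depending on the problem.

A regularizer, however, is usually chosen before the problem is known. **Which lagging regularizers preserve the convergence of TD(0) on every problem?** We call them *harmless*. One might expect convexity to be the deciding property, or expect only the plain proximal penalty to qualify. Neither is correct.

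**Contributions:**

1. A harmless regularizer is either isotropic in weight space or equal to one explicit penalty, which requires an even period. Every nonzero penalty on the predictions alone destabilizes some problem.
   **Evidence:** Theorem 3.1 and Corollary 3.2, with the proof in Appendix A.
2. Both possibilities occur. The exceptional penalty is convex, converges on every problem and needs no problem-dependent tuning.
   **Evidence:** Proposition 3.3, Theorem 3.4 and Corollary 3.5, proved in Appendix B.
3. A sampled version of the exceptional method converges almost surely to the TD fixed point, without ridge or projection.
   **Evidence:** Theorem 3.6, proved in Appendix B.4.

## 2 Background

**Preliminaries.** Fix a discount factor $\gamma\in(0,1)$ and a number of features $p$. A *problem* consists of:

- a finite Markov Decision Process (MDP) and a policy $\pi$, with state-action transition matrix $P^\pi$ and reward vector $R$;
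- a positive sampling distribution, written as a diagonal matrix $D$;
- a feature matrix $\Phi$ with $p$ columns, whose rows have Euclidean norm at most one.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\rho$ for the spectral radius.

**Linear Function Approximation.** The value estimate is $Q_w=\Phi w$. Drawing a state-action pair from $D$ and its successor from $P^\pi$ gives a transition $\xi=(\phi,r,\phi')$. Put
$$A_\xi=\phi(\phi-\gamma\phi')^\top,\qquad b_\xi=r\phi,$$
$$A=\mathbb E A_\xi=\Phi^\top D(I-\gamma P^\pi)\Phi,\qquad b=\mathbb E b_\xi .$$
Then $\|A_\xi\|\le2$. Expected TD(0) with step size $\eta$ is $w\leftarrow w+\eta(b-Aw)$. We say that it *converges* if $\rho(I-\eta A)<1$. A *TD fixed point* is a solution of $Aw=b$.

**Lagging regularizers.** A lagging regularizer assigns a symmetric $p\times p$ matrix $K_\xi$ to every possible transition $\xi$. Its penalty is $\frac12(w-\bar w)^\top K_\xi(w-\bar w)$. The assignment may depend on $\gamma$, $\eta$ and the period $T$. It need not be continuous, and $K_\xi$ need not be positive semidefinite. With $K=\mathbb EK_\xi$, the algorithm starts from $w=\bar w$ and iterates
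$$w\leftarrow w+\eta(b-Aw)-\eta K(w-\bar w),\qquad \bar w\leftarrow w\ \text{ every } T \text{ steps}.\tag{1}$$

FR is the case $K_\xi=\kappa\phi\phi^\top$. A quadratic penalty on the next prediction, as in the temporal consistency loss of Pohlen et al. (2018), is $K_\xi=\kappa\phi'\phi'^\top$. A regularizer is *isotropic* if $K_\xi=\lambda_\xi I$ for every $\xi$. TN also has the form (1), but with the generally nonsymmetric matrix $K=\gamma\Phi^\top DP^\pi\Phi$.

## 3 Harmless Regularizers

### 3.1 Understanding the effect of a lagging regularizer

During a period, the lag $\Delta w=w-\bar w$ starts at zero and obeys
$$\Delta w\leftarrow(I-\eta A-\eta K)\Delta w+\eta(b-A\bar w).$$
One period therefore performs a preconditioned TD step,
$$\bar w^+=\bar w+\eta G(b-A\bar w),\qquad G=g(\eta A+\eta K),\qquad g(z)=\sum_{j=0}^{T-1}(1-z)^j.\tag{2}$$

**Definition.** A regularizer is *harmless* at $(\eta,T)$ if $\rho(I-\eta GA)\le1$ on every problem on which TD(0) converges.

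This is a weak requirement. It only forbids exponential divergence, and it asks nothing where TD(0) already fails.

It is nevertheless restrictive. TD(0) converges on problems whose matrix $A$ is arbitrarily close to a small nilpotent matrix $xy^\top$, with $x\perp y$. Stability near both $xy^\top$ and $-xy^\top$ forces $y^\top Gx=0$ in the limit $A\to0$. So $G$ must be a multiple of the identity at $A=0$. We will show that a nonzero multiple forces isotropy. The multiple can also be zero, because $g(2)=0$ when $T$ is even.

### 3.2 Introducing Reflective Regularization

Define *Reflective Regularization* (RR) by
$$K^{\rm RR}_\xi=\tfrac2\eta I-A_\xi-A_\xi^\top .\tag{3}$$
With $\Delta Q=Q_w-Q_{\bar w}$, its penalty on one transition is
$$\tfrac1\eta\|w-\bar w\|^2-\Delta Q(s,a)\big(\Delta Q(s,a)-\gamma\,\Delta Q(s',a')\big).$$
This is strongly convex in $w$ for $\eta<1/2$. A gradient step on its first term reflects $w$ through $\bar w$.

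Over an even number of steps, the reflections cancel the TD increments to first order. For $T=2$, equation (2) gives exactly
$$\bar w^+=\bar w+\eta^2A^\top(b-A\bar w).\tag{4}$$

### 3.3 Stability of lagging regularizers

**Theorem 3.1 (Classification).** *Let $p\ge5$, $T\ge2$ and $\eta>0$. If a lagging regularizer is harmless at $(\eta,T)$, then either it is isotropic, or $T$ is even and $K_\xi=K^{\rm RR}_\xi$ for every $\xi$.*

*Proof.* See Appendix A. ∎

**Corollary 3.2 (Functional penalties are never harmless).** *Let $p\ge5$, $T\geq2$ and $\eta>0$. For every nonzero penalty that is a quadratic form in $\Delta Q(s,a)$ and $\Delta Q(s',a')$, there is a problem on which TD(0) converges and (1) diverges exponentially.*

*Proof.* Each $K_\xi$ has rank at most two. Such a regularizer is not RR, and it is isotropic only if it is zero. ∎

The guarantee of Piché et al. thus cannot be made uniform: no $\kappa>0$ and $T\ge2$ work for all problems.

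Theorem 3.1 also constrains a twice continuously differentiable penalty whose gradient in $w$ vanishes at zero lag. On zero-reward problems, the linearized update at the origin is (1), with $K_\xi$ the Hessian in $w$. If the penalty always preserves local stability, these Hessians must take one of the two forms.

Both alternatives in the theorem occur.

**Proposition 3.3 (Isotropic penalties).** *Let $\eta\le1/(4T)$ and $K_\xi=\lambda_\xi I$ with $0\le\lambda_\xi\le1/(2\eta)$. Then $\rho(I-\eta GA)<1$ whenever TD(0) converges.*

For $p\ge5$, $T\ge2$ and $\eta\le1/(4T)$, a convex regularizer with $K_\xi\preceq I/(2\eta)$ is therefore harmless if and only if it is isotropic.

**Theorem 3.4 (Convergence of RR).** *Let $T$ be even and $\eta\le1/(4T)$. On any problem with $A\neq0$, let $w^*$ be the minimizer of $\|b-Aw\|$ closest to $\bar w_0$, and let $\sigma_A$ be the smallest nonzero singular value of $A$. After $n$ periods of RR,*
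$$\|\bar w_n-w^*\|^2\le\big(1-\tfrac T2\eta^2\sigma_A^2\big)^n\,\|\bar w_0-w^*\|^2.$$

No assumption on coverage or feature rank is needed. The limit is a TD fixed point whenever one exists. If $A=0$, the lagging weights do not move.

**Corollary 3.5 (Uniqueness and parity).** *Let $p\ge5$, $T\ge2$ and $\eta\le1/(4T)$. If $T$ is even, RR is the only lagging regularizer with $\rho(I-\eta GA)<1$ on every problem with $A$ nonsingular. If $T$ is odd, there is none.*

The proofs of these three results are in Appendix B.

**Connection to GTD methods.** Equation (4) is gradient descent on $\frac12\|b-Aw\|^2$, the objective of gradient TD (Sutton et al., 2008). Piché et al. note that lagging weights resemble the auxiliary weights of gradient TD but lack the corresponding guarantees. Under RR the lag plays the role of those auxiliary weights. Theorem 3.1 shows that this connection is forced. Once a penalty is not isotropic, merely preserving the convergence of TD(0) already makes it a gradient TD method.

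### 3.4 From expected to sampled updates

RR makes progress of order $\eta^2$ per period, while fresh samples would add noise of order $\eta$. Replaying each transition once cancels that noise. Replaying in reverse order also cancels the leading bias caused by reusing a sample.

**Algorithm 1: Sampled RR with $T=4$.** For $n=1,2,\dots$:

1. Draw two independent transitions $\xi$ and $\zeta$, and set $w\leftarrow\bar w$.
2. For $\chi=\xi,\zeta,\zeta,\xi$ in this order, with $\eta=\eta_n$ in (3), set
$$w\leftarrow w+\eta_n(b_\chi-A_\chi w)-\eta_nK^{\rm RR}_\chi(w-\bar w).$$
3. Set $\bar w\leftarrow w$.

Each step costs $O(p)$ operations.

**Theorem 3.6 (Convergence of sampled RR).** *Suppose that $A$ is nonsingular, $\sum\eta_n^2=\infty$ and $\sum\eta_n^4<\infty$. Then $\bar w_n\to A^{-1}b$ almost surely. If $\eta_n^2=c/n$ with $2c\sigma_A^2>1$, the mean squared error is $O(1/n)$.*

## 4 Example: the 2-state MDP

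In the example of Piché et al., each of two states moves to the other with probability $0.95$, and $\gamma=0.995$. Take the single feature $(1/2,1)$ and sample the first state with probability $0.95$. Then $A\approx-0.199$, so TD(0) diverges.

By (2), one period multiplies the error by $1-\eta GA$. Since $g>0$ on $(-\infty,2)$, both TN and FR diverge at every period as long as $\eta(A+K)<2$. RR with $T=2$ has multiplier $1-\eta^2A^2$. For $\eta\le1/2$ it converges for every feature and sampling distribution with $A\ne0$.

## 5 Related work

Several methods stabilize off-policy learning by adding ridge terms, projections or truncation to a target network (Zhang et al., 2021; Chen et al., 2022; Yang et al., 2026). These additions can move the fixed point, and Manek and Kolter (2022) show that the error caused by a ridge term can be large. Che et al. (2024) and Lee (2026) obtain stability from target updates under conditions on the problem.

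The closest work is Fellows et al. (2023). They also study added terms that vanish at zero lag, with coefficients tuned to the MDP. In Theorem 3.4 a single convex penalty serves all problems. The preconditioner form (2) follows the view of TN developed by Wu et al. (2025). Asadi et al. (2022) add an isotropic penalty to TN, and report that it worked better than proximity in value space. None of these works classifies the regularizers that preserve convergence.

The direction $A^\top(b-Aw)$ and its stability are due to Sutton et al. (2008). Yao (2023) and Qian and Zhang (2025) estimate it directly from two samples. What is new here is its realization by a convex lagging penalty, and the classification that singles this penalty out.

Three ideas have precedents elsewhere. Expanding successive stochastic steps to second order is familiar from Nichol et al. (2018). The failure of the usual lagging methods when $A<0$ is an instance of the odd-number limitation in delayed feedback control (Ushio, 1996). Testing a linear map on rank-one matrices is standard in linear preserver problems (Li and Pierce, 2001).

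## 6 Limitations

1. Theorem 3.1 does not cover $2\le p\le4$, nonsymmetric corrections, penalties that couple several transitions, or Polyak averaging.
2. Proposition 3.3 gives a sufficient range of isotropic weights. We do not determine the full harmless range.
3. The negative results are worst-case and use off-policy problems with nonnormal $A$. They do not conflict with the empirical performance of FR.
4. The rate of RR depends on $\sigma_A^2$, as for gradient TD, so RR can be much slower than TD(0) where both converge.
5. The convergence results concern linear policy evaluation with plain gradient steps, and Theorem 3.6 assumes independent samples. We make no empirical claim about deep networks.

## 7 Conclusion

Convexity does not make a lagging regularizer safe for TD learning. Apart from isotropic penalties, the only one that can preserve convergence on all problems is Reflective Regularization with an even period. With a small step size, that penalty also converges on the problems where TD(0) diverges.

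## A Proof of the classification

In this appendix the step size is absorbed into the matrices, so $A$ and $K$ stand for $\eta A$ and $\eta K$, and likewise for $A_\xi$ and $K_\xi$. A matrix is *scalar* if it is a multiple of $I$. We first prove a local statement. Section A.4 derives Theorem 3.1 from it.

**Proposition A.1.** *Let $p\ge5$ and $T\geq2$. Let $K_0$ be symmetric, and let $S$ be a linear map from $\mathbb R^{p\times p}$ to the symmetric matrices. Put*
$$H(A)=A+S(A),\qquad G(A)=g(K_0+H(A)).$$
*Suppose that, for all $A$ near zero, $\rho(I-A)<1$ implies $\rho(I-G(A)A)\le1$. Then either $K_0$ and all $S(A)$ are scalar, or $T$ is even, $K_0=2I$ and $S(A)=-A-A^\top$.*

### A.1 Supporting lemmas

Let $U,V\in\mathbb R^{p\times k}$ with $k\in\{1,2\}$. A *test pair* for $(U,V)$ is a pair of vectors $(x,y)$ with
$$V^\top x=0,\qquad U^\top y=0,\qquad y^\top x=0.$$
For $A=UV^\top$, a test pair satisfies $H(A)x=S(A)x$ and $y^\top H(A)=y^\top S(A)$.

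When $V^\top U$ is invertible, put $\Pi=I-U(V^\top U)^{-1}V^\top$. For $k=1$ we write $u,v$ for $U,V$, and set $\tau=v^\top u$ and $S_{uv}=S(uv^\top)$.

**Lemma A.2.** *If $V^\top U$ is invertible and $y^\top Yx=0$ for all test pairs, then $\Pi Y\Pi$ is a multiple of $\Pi$.*

*Proof.* The matrix $\Pi$ projects onto $E=\ker V^\top$. The vectors $y\in\ker U^\top$ satisfy $y^\top\Pi=y^\top$ and represent all linear forms on $E$. By hypothesis, every such form that vanishes at $x\in E$ also vanishes at $\Pi Yx$. So every nonzero vector of $E$ is an eigenvector of $\Pi Y$. ∎

Consider the following polynomial conditions on $(u,v)$.

- **(C1)** $u\wedge S_{uv}u=0$.
- **(C2)** $v\wedge S_{uv}v=0$.
- **(C3)** $u\wedge v\wedge S_{uv}u=u\wedge v\wedge S_{uv}v=0$.

For independent $u,v$, they say that $S_{uv}$ preserves the line of $u$, the line of $v$, or their plane. We will use the fact that a real vector space is not a finite union of proper algebraic subsets. Thus, if finitely many polynomial conditions cover all pairs outside a proper algebraic subset, one of them holds for all pairs.

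**Lemma A.3.** *If one of (C1)–(C3) holds for all $(u,v)$, then there are a linear form $\ell$ and a constant $c$ with*
$$S(A)=\ell(A)I+c(A+A^\top).\tag{5}$$

*Proof.* First let $M(u)$ be symmetric and linear in $u$, with $u\wedge M(u)u=0$ for all $u$. The coordinates $F_i$ of $M(u)u$ satisfy $u_iF_j=u_jF_i$, so $M(u)u=\lambda(u)u$ for a linear form $\lambda$. The trilinear form
$$(u,a,a')\mapsto a'^\top(M(u)-\lambda(u)I)a$$
is antisymmetric in its first two arguments and symmetric in its last two. Applying the two exchanges alternately, three times each, restores the order and reverses the sign. So the form vanishes, and $M(u)$ is scalar. This settles (C1) and (C2), with $c=0$.

Now assume (C3) and fix $v\neq0$. The preceding argument, applied on $v^\perp$, shows that for $u\perp v$ the compression of $S_{uv}$ to $v^\perp$ is scalar. Also $S_{uv}v\in\operatorname{span}(u,v)$. Hence
$$S_{uv}\in\operatorname{span}(I,\ vv^\top,\ uv^\top+vu^\top).$$
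The matrix $S_{vv}=S_{u+v,v}-S_{uv}$ preserves every plane through $v$, so it lies in $\operatorname{span}(I,vv^\top)$. The display therefore holds for all $u$. Exchanging the roles of $u$ and $v$ gives the same statement with $uu^\top$ in place of $vv^\top$.

For independent $u,v$, the four matrices involved are linearly independent. So
$$S_{uv}=\ell(u,v)I+c(u,v)(uv^\top+vu^\top).$$
For independent $u,u',v$, additivity gives $c(u,v)=c(u+u',v)=c(u',v)$. The same holds in the second argument, so $c$ is constant. Linearity now gives (5). ∎

The next lemma collects the consequences of the stability hypothesis.

**Lemma A.4.** *Under the hypothesis of Proposition A.1, the following hold.*

1. *$g(K_0)=g_0I$ for some $g_0\in\mathbb R$.*
2. *For all $U,V$ and all test pairs, $\det\big([V\ y]^\top G(UV^\top)[U\ x]\big)=0$.*
3. *If $g_0\ne0$, then $y^\top G(tUV^\top)^{-1}x=0$ for all $U,V$, all test pairs and all small $t$.*
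4. *If $g_0\ne0$ and $G(tA)=g_0I+tL(A)+O(t^2)$, then $\operatorname{tr}(L(N)N^2)=0$ for every nilpotent $N$.*

*Proof.* Let $A$ be small with real nonnegative spectrum. The hypothesis applies to $A+\epsilon I$. Letting $\epsilon\downarrow0$ shows that the eigenvalues of $G(A)A$ have nonnegative real parts. Then $\det(zI+G(A)A)$ is a product of real linear and quadratic factors with nonnegative coefficients. So all elementary symmetric functions of these eigenvalues are nonnegative.

(1) Take $A=t\,xy^\top$ with $x\perp y$. The trace gives $t\,y^\top G(txy^\top)x\ge0$ for both signs of $t$. Hence $y^\top g(K_0)x=0$ whenever $x\perp y$.

(2) Fix $x\perp y$. Suppose first that $U,V$ are small and that $V^\top U$ has distinct positive eigenvalues. For either sign of $\epsilon$, the nonzero eigenvalues of $A_\epsilon=UV^\top+\epsilon xy^\top$ are those of $V^\top U$. The elementary symmetric function of degree $k+1$ of $G(A_\epsilon)A_\epsilon$ is
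$$\epsilon\det\big([V\ y]^\top G(A_\epsilon)[U\ x]\big)\ge0.$$
So the determinant vanishes at $\epsilon=0$. These $(U,V)$ form a nonempty open subset of the linear space $\{U^\top y=0,\ V^\top x=0\}$. The identity is polynomial, so it holds on that whole space.

(3) Suppose that $V^\top U$ is invertible. For small $t\neq0$, both $X=G(tUV^\top)$ and $V^\top XU$ are invertible. Put
$$Y=X-XU(V^\top XU)^{-1}V^\top X.$$
Part 2 and the Schur complement formula give $y^\top Yx=0$ for all test pairs. Since $YU=0$ and $V^\top Y=0$, Lemma A.2 gives $Y=\sigma\Pi$. Here $\sigma\ne0$, because $Y$ has rank at least $p-k$. The identity $YX^{-1}Y=Y$ yields $\Pi X^{-1}\Pi=\Pi/\sigma$, so $y^\top X^{-1}x=0$. The Taylor coefficients in $t$ are polynomial in $(U,V)$, so the invertibility assumption can be dropped.

(4) For small $t>0$, the eigenvalues of $X=G(tN)N$ have nonnegative real parts. Therefore
$$2g_0t\operatorname{tr}(L(N)N^2)+O(t^2)=\operatorname{tr}X^2\le(\operatorname{tr}X)^2=O(t^2).$$
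Thus $g_0\operatorname{tr}(L(N)N^2)\le0$. Replacing $N$ by $-N$ gives the reverse inequality. ∎

We will use one configuration twice. For orthonormal $e_1,\dots,e_4$ and real $\tau,s$, put
$$x=e_1,\quad y=e_2,\quad u=e_1+e_3,\quad v=e_2+\tau e_3,\quad A_s=uv^\top+se_4e_4^\top.\tag{6}$$
Then $(x,y)$ is a test pair for $(u,v)$ and for $([u\ e_4],[v\ se_4])$. Moreover $u^\top x=v^\top y=1$ and $v^\top u=\tau$. As the frame and $\tau$ vary, the matrices $uv^\top$ span $\mathbb R^{p\times p}$.

### A.2 Part 1: the case $g_0\ne0$

The polynomial $z(g_0-g(z))=(1-z)^T-1+g_0z$ has derivative $g_0-T(1-z)^{T-1}$. This derivative has at most two real roots, all simple. By Rolle's theorem, $g-g_0$ has at most two real roots counted with multiplicity. Every eigenvalue of $K_0$ is such a root, which leaves the three cases below.

Let $P_i$ be the spectral projectors of $K_0$, with eigenvalues $\lambda_i$. The divided difference of $g$ between two distinct $\lambda_i$ is zero, so
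$$L(A)=\sum_i g'(\lambda_i)P_iH(A)P_i.$$
The first-order term in Lemma A.4(3) gives
$$y^\top L(uv^\top)x=0\quad\text{for all test pairs.}\tag{7}$$

**Case (a): $K_0=\lambda I$ and $g'(\lambda)\ne0$.** By (7), $y^\top S_{uv}x=0$ for all test pairs. Fix an orthonormal basis with $e_1=x$ and $e_2=y$. Since $S$ takes symmetric values, the form $A\mapsto y^\top S(A)x$ vanishes at $e_ie_j^\top$ when $i\ne2$ and $j\ne1$, and also when $i\ne1$ and $j\ne2$. Only $(1,1)$ and $(2,2)$ remain. Thus
$$y^\top S(A)x=0\quad\text{whenever } x\perp y\text{ and }x^\top Ax=y^\top Ay=0.$$
Taking $x,y\perp u$ shows that the compression of $S_{uv}$ to $u^\perp$ is always scalar.

If $u\perp v$, we may also take $x=u$, which gives $S_{uv}\in\operatorname{span}(I,uu^\top)$. Likewise $S_{uv}\in\operatorname{span}(I,vv^\top)$, so $S_{uv}$ is scalar. Hence $S$ is scalar on traceless matrices.

For a unit vector $u$, the matrix $S(I)$ therefore differs from $pS_{uu}$ by a scalar matrix. So its compression to every hyperplane is scalar, and $S(I)$ is scalar too.

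**Case (b): $K_0$ has two eigenvalues, and $g'$ is nonzero at both.** We show that this is impossible. Let $x\perp y$ be nonzero vectors in one eigenspace, and let $f$ be a nonzero vector in the other. If $u\perp y$ and $v^\top f\ne0$, then
$$\Big(x-\tfrac{v^\top x}{v^\top f}f,\ y\Big)$$
is a test pair, and (7) gives $y^\top S_{uv}x=0$. By continuity this holds for every $v$. By symmetry it also holds for $u\perp x$, and then by linearity for every $u$. Hence each $P_iS(A)P_i$ is a multiple of $P_i$.

Since $p\ge5$, we may assume that the first eigenspace contains orthonormal vectors $e_1,e_2,e_3$. Let $f$ be a unit vector in the second. Define a nilpotent matrix $N$ by
$$f\mapsto e_1\mapsto e_2\mapsto f+e_3\mapsto0,$$
with $N=0$ on the orthogonal complement of these vectors. Direct computation gives
$$\operatorname{tr}(P_iN^2)=0,\qquad P_2NP_2=0,\qquad \operatorname{tr}(P_1NP_1N^2)=-2.$$
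So $\operatorname{tr}(L(N)N^2)=-2g'(\lambda_1)\ne0$, which contradicts Lemma A.4(4).

**Case (c): $K_0=\lambda I$ and $g'(\lambda)=0\ne g''(\lambda)$.** Write $1/g(\lambda+z)=\sum_j\psi_jz^j$, so that $\psi_2\ne0$. The even part of this function is a nonzero rational function that vanishes at infinity, so it is not a polynomial. Hence $\psi_{2m}\ne0$ for some $m\ge2$. For $A=UV^\top$ and every test pair, Lemma A.4(3) gives
$$y^\top S(A)^2x=y^\top H(A)^2x=0,\qquad y^\top H(A)^{2m}x=0.\tag{8}$$

Take independent $u,v$ with $\tau\ne0$, and abbreviate $S=S_{uv}$ and $H=H(uv^\top)$. By Lemma A.2, $\Pi(S^2-\sigma I)\Pi=0$ for some $\sigma$. So $S^2-\sigma I=ua^\top+a'v^\top$ for some vectors $a,a'$.

For $z\perp u,v$, symmetry gives $(a^\top z)u=(a'^\top z)v$. Thus $a$ and $a'$ lie in $\operatorname{span}(u,v)$. Using symmetry once more,
$$S^2-\sigma I=c_1uu^\top+c_2vv^\top.$$
The matrix $S$ preserves the range of $S^2-\sigma I$. If $(c_1,c_2)\ne(0,0)$, one of (C1)–(C3) follows.

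Otherwise $S^2=\sigma I$, with $\sigma=\operatorname{tr}(S^2)/p$. Then $F=H^2-\sigma I$ satisfies $Fx=(v^\top Sx)u$ and $y^\top F=(y^\top Su)v^\top$. We use the polynomial identity
$$H^{2m}=\sigma^mI+m\sigma^{m-1}F+F\,\Xi\,F,\qquad \Xi=\sum_{i=0}^{m-2}(i+1)\sigma^iH^{2(m-2-i)}.$$
Together with (8), it gives
$$(y^\top Su)(v^\top Sx)\,v^\top\Xi u=0.$$

Defining $\sigma=\operatorname{tr}(S_{uv}^2)/p$ for all $(u,v)$ makes $v^\top\Xi u$ a polynomial in $(u,v)$. At $u=v\ne0$ it equals
$$\sum_{i=0}^{m-2}(i+1)\sigma^i\|H^{m-2-i}u\|^2.$$
The last term is positive if $\sigma>0$. The first is positive if $\sigma=0$, since then $H=uu^\top$. So the polynomial is nonzero.

Away from its zeros, Lemma A.2 shows that $\Pi Suv^\top S\Pi$ is a multiple of $\Pi$. It has rank at most one, so it is zero. This gives (C1) or (C2).

Conditions (C1)–(C3) therefore cover all pairs outside a proper algebraic subset, and Lemma A.3 gives (5). In configuration (6), the first identity in (8) reads
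$$c\,(2\ell(A_s)+c\tau)=0.$$
If $c\ne0$, then $s=0$ gives $\ell=-\frac c2\operatorname{tr}$, and $s\ne0$ gives a contradiction. So $c=0$, and $S$ takes scalar values.

### A.3 Part 2: the case $g_0=0$

The polynomial $g$ has a real zero only when $T$ is even. That zero is $2$, and $g'(2)=-T/2$. Hence $K_0=2I$ and $G(tA)=-\frac T2tH(A)+O(t^2)$. The leading term of Lemma A.4(2) gives
$$\det\big([V\ y]^\top H(UV^\top)[U\ x]\big)=0\quad\text{for all test pairs.}\tag{9}$$

Take independent $u,v$ with $\tau\ne0$. Write $H=H(uv^\top)$, $h=v^\top Hu$ and $Y=hH-Huv^\top H$. Then $Yu=0$ and $v^\top Y=0$, and (9) says that $y^\top Yx=0$. By Lemma A.2, $Y=\sigma(\tau I-uv^\top)$ for some $\sigma$. Rearranging,
$$(Hu)(H^\top v)^\top=hS_{uv}-\sigma\tau I+(h+\sigma)uv^\top.$$
Note that $Hu=S_{uv}u+\tau u$ and $H^\top v=S_{uv}v+\tau v$. There are three possibilities.

- If $h+\sigma\ne0$, the antisymmetric parts give $Hu\wedge H^\top v=(h+\sigma)\,u\wedge v$. So (C3) holds.
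- If $h=\sigma=0$, then $Hu=0$ or $H^\top v=0$. So (C1) or (C2) holds.
- If $\sigma=-h\ne0$, we obtain a fourth polynomial condition, **(C4)**: $S_{uv}+\tau I$ has rank at most one.

Hence one of (C1)–(C4) holds for all $(u,v)$.

**Condition (C4) forces $S$ to be scalar.** Suppose that (C4) always holds and that $M(A)=S(A)+\operatorname{tr}(A)I$ is not identically zero. Two symmetric rank-one matrices whose sum has rank at most one are proportional. So the range of $M(uv^\top)$, where it is nonzero, is unchanged by small changes of $u$ or of $v$. By linearity, $M(A)=\mu(A)ff^\top$ for a fixed vector $f\neq0$ and a nonzero linear form $\mu$.

Choose $u,v$ such that $u,v,f$ are independent and $\tau\mu(uv^\top)\ne0$. On $\operatorname{span}(u,v,f)$, the matrix $\Pi ff^\top\Pi$ has rank one and $\Pi$ has rank two. By Lemma A.2, this space contains a test pair with $(f^\top x)(f^\top y)\ne0$.

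Let $e$ be a unit vector orthogonal to this space, and take $U=[u\ e]$ and $V=[v\ se]$. For $A=UV^\top$ we have $H(A)e=-\tau e$. The determinant in (9) equals
$$s^2\tau^2\,\mu(A)\,(f^\top x)(f^\top y).$$
This is nonzero for small $s\ne0$, a contradiction. So $M=0$.

**Determining the coefficients.** In every case (5) now holds, so
$$H(A)=\ell(A)I+(1+c)A+cA^\top.$$
In configuration (6), write $H=H(A_s)$ and $\ell_s=\ell(A_s)$. Then
$$v^\top Hu=\ell_s\tau+(1+c)\tau^2+c\|u\|^2\|v\|^2,\qquad y^\top Hx=c,$$
$$v^\top Hx=c\|v\|^2,\qquad y^\top Hu=c\|u\|^2,\qquad He_4=(\ell_s+(1+2c)s)e_4.$$
Equation (9) with $k=1$ and $k=2$ gives
$$c\tau\big(\ell_0+(1+c)\tau\big)=0,$$
$$s\big(\ell_s+(1+2c)s\big)\,c\tau\big(\ell_s+(1+c)\tau\big)=0.$$
If $c=0$, then $S$ takes scalar values. Otherwise the first equation gives $\ell=-(1+c)\operatorname{tr}$. The second becomes
$$c(1+c)\,\tau s^2\big(cs-(1+c)\tau\big)=0\quad\text{for all }s,\tau.$$
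So $c=-1$ and $\ell=0$. This proves Proposition A.1. ∎

### A.4 All together

Let $\mathcal C$ be the set of pairs $(A,K)$ arising from single-action problems. It is convex, since we can take disjoint unions of problems and mix their sampling distributions.

Its closure contains every $(A_\xi,K_\xi)$. To see this, let a state with feature $\phi$ and reward $r$ move to an absorbing state with feature $\phi'$, and let the sampling weight of the absorbing state tend to zero.

Taking $\phi=u$ and $\phi'=(u-v)/\gamma$ shows that the matrices $A_\xi$ include all sufficiently small rank-one matrices. By convexity, the projection of $\mathcal C$ onto its first component has zero in its interior.

A linear map sends the relative interior of a convex set onto the relative interior of its image (Rockafellar, 1970, Theorem 6.6). So some $(0,K_0)$ lies in the relative interior of $\mathcal C$. The affine hull of $\mathcal C$ has the form
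$$\{(A,\ K_0+S(A)+Z):\ A\in\mathbb R^{p\times p},\ Z\in\mathcal Z\},$$
where $S$ is linear with symmetric values and $\mathcal Z$ is a linear space of symmetric matrices. For small $A$ and $Z$, these pairs belong to $\mathcal C$.

If the regularizer is harmless, Proposition A.1 therefore applies to $(K_0+Z,S)$ for every small $Z\in\mathcal Z$.

- If $S$ takes scalar values, then every $K_0+Z$ is scalar.
- Otherwise $T$ is even, $S(A)=-A-A^\top$, $K_0=2I$ and $\mathcal Z=\{0\}$.

Each $(A_\xi,K_\xi)$ lies in the affine hull. Restoring the step size gives Theorem 3.1. ∎

## B Proofs of the convergence results

### B.1 Proof of Proposition 3.3

Let $l=\eta\,\mathbb E\lambda_\xi\in[0,\frac12]$, and let $a$ be an eigenvalue of $\eta A$. Then $|a|\le1/(2T)$, and convergence of TD(0) gives $2\operatorname{Re}a>|a|^2$. The case $T=1$ is TD(0) itself, so assume $T\ge2$.

Write $z=1-l-a=se^{i\theta}$ with $s>0$ and $|\theta|<\pi/2$. We have $s^2\le(1-l)^2+l|a|^2\le1$. Also $|\sin\theta|\le|a|/(1-l)\le1/T$, so $T|\theta|\le\pi/2$.

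The corresponding eigenvalue of $I-\eta GA$ is $(l+az^T)/(l+a)$. We must show that $f_T=|l+a|^2-|l+az^T|^2$ is positive. Expanding,
$$f_T=|a|^2(1-s^{2T})+2l\operatorname{Re}a\,\big[1-s^T+s^T(1-\cos T\theta)\big]-2ls^{T+1}\sin\theta\sin T\theta.$$
We bound the terms with the elementary inequalities
$$1-s^{2T}\ge Ts^{T-1}(1-s^2),\qquad 1-s^T\ge Ts^{T-1}(1-s),$$
$$1-\cos T\theta\ge T(1-\cos\theta),\qquad \sin\theta\sin T\theta\le T\sin^2\theta.$$
The first follows from the arithmetic-geometric mean inequality, and the third from the convexity of $1-\cos$ on $[0,\pi/2]$. Together they give $f_T\ge Ts^{T-1}f_1$. Finally, $f_1=|l+a|^2(1-|1-a|^2)>0$. ∎

### B.2 Proof of Theorem 3.4

For RR, $I-\eta A-\eta K=-(I-\eta A^\top)$. Pairing consecutive terms in (2) gives
$$G=\tfrac T2\eta\,WA^\top,\qquad W=\tfrac2T\sum_{j=0}^{T/2-1}(I-\eta A^\top)^{2j}.$$
Since $\|\eta A\|\le1/(2T)$,
$$\|W-I\|\le\tfrac2T\sum_{j=0}^{T/2-1}(e^{j/T}-1)\le2\int_0^{1/2}(e^t-1)\,dt<0.3.$$

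Put $\varepsilon=\bar w-w^*$. We have $A^\top(b-Aw^*)=0$, and $W$ commutes with $A^\top$. So
$$\varepsilon^+=\varepsilon-\tfrac T2\eta^2A^\top WA\varepsilon.$$
It follows that
$$\|\varepsilon^+\|^2\le\|\varepsilon\|^2-\eta^2\big(0.7\,T-\tfrac{1.3^2}{16}\big)\|A\varepsilon\|^2\le\|\varepsilon\|^2-\tfrac T2\eta^2\|A\varepsilon\|^2.$$
By the choice of $w^*$, the error starts in the range of $A^\top$, and the recursion keeps it there. On that range $\|A\varepsilon\|\ge\sigma_A\|\varepsilon\|$. ∎

### B.3 Proof of Corollary 3.5

For even $T$, RR has the stated property by Theorem 3.4. Any regularizer with this property is harmless, so by Theorem 3.1 it remains to exclude the isotropic ones.

By Section A.4, for small $t>0$ some problem has $\eta A=t\operatorname{diag}(1,\dots,1,-1)$. If $\eta K=lI$, convergence requires $g(l-t)<0<g(l+t)$. For odd $T$, the polynomial $g$ is positive on $\mathbb R$. For even $T$, it is negative exactly on $(2,\infty)$. In both cases the two inequalities cannot hold together. ∎

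### B.4 Proof of Theorem 3.6

Fix a period, and put $\varepsilon=\bar w-A^{-1}b$ and $d_\chi=b_\chi-A_\chi\bar w$. A step on $\chi$ changes the lag by
$$\Delta w\leftarrow-\Delta w+\eta d_\chi+\eta A_\chi^\top\Delta w.$$
The four steps give
$$\begin{aligned}
\Delta w_1&=\eta d_\xi,\\
\Delta w_2&=\eta(d_\zeta-d_\xi)+\eta^2A_\zeta^\top d_\xi,\\
\Delta w_3&=\eta d_\xi+\eta^2A_\zeta^\top(d_\zeta-2d_\xi)+O\big(\eta^3(1+\|\varepsilon\|)\big),\\
\Delta w_4&=\eta^2\big(2A_\zeta^\top d_\xi+A_\xi^\top d_\xi-A_\zeta^\top d_\zeta\big)+O\big(\eta^3(1+\|\varepsilon\|)\big).
\end{aligned}$$
The implied constants are deterministic, because the problem is finite and the step sizes are bounded.

Since $\xi$ and $\zeta$ have the same law, $A_\xi^\top d_\xi-A_\zeta^\top d_\zeta$ has conditional mean zero. By independence, $2A_\zeta^\top d_\xi$ has conditional mean $-2A^\top A\varepsilon$. So for some constant $C$,
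$$\mathbb E\big[\|\varepsilon^+\|^2\mid\varepsilon\big]\le(1-4\sigma_A^2\eta^2+C\eta^3)\|\varepsilon\|^2+C\eta^3\|\varepsilon\|+C\eta^4.$$
Now use $C\eta^3\|\varepsilon\|\le\sigma_A^2\eta^2\|\varepsilon\|^2+C^2\eta^4/(4\sigma_A^2)$ and $\eta_n\to0$. Writing $\mathcal F_n$ for the history before period $n$, we get for all large $n$
$$\mathbb E\big[\|\varepsilon_{n+1}\|^2\mid\mathcal F_n\big]\le(1-2\sigma_A^2\eta_n^2)\|\varepsilon_n\|^2+C'\eta_n^4.\tag{10}$$

We apply the following theorem of Robbins and Siegmund (1971). Suppose that nonnegative adapted sequences satisfy $\mathbb E[V_{n+1}\mid\mathcal F_n]\le V_n-Y_n+c_n$ with $\sum c_n<\infty$. Then almost surely $V_n$ converges and $\sum Y_n<\infty$.

By (10), $\|\varepsilon_n\|^2$ converges and $\sum\eta_n^2\|\varepsilon_n\|^2<\infty$. Since $\sum\eta_n^2=\infty$, the limit is zero.

For $\eta_n^2=c/n$, put $\alpha=2c\sigma_A^2>1$ and $v_n=\mathbb E\|\varepsilon_n\|^2$. Then (10) gives
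$$v_{n+1}\le(1-\alpha/n)v_n+C'c^2/n^2.$$
For a sufficiently large $B\ge C'c^2/(\alpha-1)$, induction yields $v_n\le B/n$. ∎
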